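# A Unique Optimal Traveling Salesman Tour Can Be Reached by Bounded Improving Changes from Almost Every Start

Claude

*Autonomous unpublished manuscript*

We show that in every traveling salesman problem with $n$ cities and exactly one optimal tour, all but a fraction $o(1)$ of the tours can be turned into the optimum by at most $n$ changes, each of which lowers the cost and replaces at most 207 edges. The costs need not be symmetric or satisfy the triangle inequality. If changes that preserve the cost are also allowed, then every 10-opt of every instance can be reached in this way. Thus no construction can cut the optimum off from a random start under all rules for choosing among these changes. For strict improvement, the number 207 cannot be replaced by 2 in the symmetric case, or by 4 in the non-symmetric case.

---

PAPADIMITRIOU AND STEIGLITZ [12] constructed instances of the traveling salesman problem (TSP) with one optimal tour and factorially many local optima of arbitrarily high cost. They pointed out that this does not by itself defeat local search from a random start, because the optimum might have an unusually large region of attraction. They considered this unlikely for their instances, and their experiments agreed. The strongest improvement of their construction would be an instance in which most tours have *no* sequence of improvements leading to the optimum. We prove that there is no such instance once the number of edges exchanged in a step reaches an absolute constant.

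Later work has determined much about how costly local optima can be [4, 14] and how numerous they are [11]. The strongest results we know that hold for every choice of improvements are those of Krentel [8] and of Heimann, Hoang, and Hougardy [5]: for every fixed $k\ge2$, there are starting tours from which every run of $k$-change search is exponentially long. Those tours are specially constructed. It follows from our theorem that, for $k\ge207$ and a unique optimum, they are always a vanishing fraction of all tours. Monotone paths to an optimum have also been studied in random and structured fitness landscapes, where many peaks can coexist with high accessibility; see Krug and Oros [9]. We know of no earlier result of this kind for arbitrary instances of the TSP.

As in [10, 12], a *$k$-change* replaces at most $k$ edges of a tour to give another tour. It is *improving* if it strictly lowers the cost, and a tour with no improving $k$-change is a *$k$-opt*. Our proof rests on two observations:

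1. Moving a random city to a random place in a random tour is as likely to gain a given amount as to lose it. Nearly all losing moves can therefore be paired with winning moves.

2. If two cities of an optimal tour have been exchanged, exchanging them back cannot increase the cost. Such gains can be stored, and spent later on the moves that were not paired.

The main difficulty is that the costs may occur on arbitrarily many scales. The proof uses knowledge of the target tour. It yields no efficient algorithm, and it does not conflict with the experiments in [12].

Section 1 states the theorem and bounds the loss in a change. Section 2 connects nearby tours, Section 3 carries out the pairing, and Section 4 completes the proof. Section 5 gives examples that limit how far the theorem can be strengthened.

## 1. THE THEOREM, AND THE COST OF A CHANGE

**THEOREM 1.** *There is an $n_0$ with the following property. Let $T^*$ be a 10-opt of a TSP with $n\ge n_0$ cities and arbitrary real costs, symmetric or not. Then all but a fraction $n^{-1/250}$ of the tours can be turned into $T^*$ by at most $n$ 207-changes, none of which increases the cost. If every other tour within a 4-change of $T^*$ costs more than $T^*$, in particular if $T^*$ is the unique optimum, then all these changes can be taken to be improving.*

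We call the second situation the *strict case*. We work with directed tours; the symmetric case follows by orienting the starting tour at random. Throughout the proof $n$ is large and all implied constants are absolute.

Number the cities modulo $n$ along $T^*$. *Slot* $i$ is the place between cities $i$ and $i+1$. Write $[i,j]$ for the edge from city $i$ to city $j+1$, and call $i$ and $j$ its slots. The edges of $T^*$ are the $[i,i]$. Give loops cost 0, and put

$$w(i,j)=c(i,j+1)-c(i,i+1),\qquad D(i,j)=w(i,j)+w(j,i).$$

For a permutation $\sigma$, the edges $[i,\sigma(i)]$ form a cycle cover of cost $c(T^*)+w(\sigma)$, where $w(\sigma)=\sum_i w(i,\sigma(i))$.

Fix a constant $0<\theta\le10^{-4}$ so small that

$$\sum_{r\ge1}5r\,\Pr[\mathrm{Bin}(r,3\theta)>r/25]<1. \tag{1}$$

*Definition 1.* Let $s(i)$ be the least $t\ge0$ such that $D(i,j)>t$ for at most $\theta n$ slots $j$. Let $s_0$ be the least $t\ge0$ such that $s(i)>t$ for at most $\theta n$ slots $i$. Put

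$$\rho(i)=\max\{s_0,\ s(i-1),\ s(i),\ s(i+1)\}.$$

The *level* of $[i,j]$ is $\infty$ if $j=i\pm1$, and $\max\{\rho(i),\rho(j),D(i,j)\}$ otherwise. The edge is *light* if its level is $\max\{\rho(i),\rho(j)\}$, and *plain* if its level is $s_0$. Let $P(t)$ be the fraction of the $n^2$ pairs $[i,j]$ with level at least $t$.

Levels are symmetric in $i$ and $j$. For each $i$, at most $\theta n+2$ edges $[i,j]$ are not light. At most $3\theta n$ slots have $\rho>s_0$, so at most $8\theta n^2$ edges are not plain. Also $P(s_0)=1$, and at most $nP(t)$ slots have $\rho\ge t$.

For non-adjacent cities $u,v$, let $\beta(u,v)$ be the increase in cost when they are exchanged in $T^*$. This is a 4-change, so $\beta\ge0$, with $\beta>0$ in the strict case.

**LEMMA 1.** *For every $t\ge0$, at least $\theta^2P(t)n^2-O(n)$ ordered pairs of cities satisfy $\beta(u,v)\ge t$.*

*Proof.* We may assume $t>0$. Let $d$ be the fraction of pairs with $D\ge t$. A slot $i$ with $s(i)\ge t$ has $D(i,j)\ge t$ for more than $\theta n$ slots $j$, so there are at most $dn/\theta$ such slots. If $s_0\ge t$, there are more than $\theta n$ of them, and $d\ge\theta^2$. Otherwise $P(t)\le d+6d/\theta+2/n$. In both cases $d\ge\theta^2P(t)-2/n$.

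Draw pairs of slots as chords of a circle. The transpositions belonging to two crossing chords together give a 4-change of $T^*$, so their values of $D$ have a nonnegative sum. Hence the chords with $D<0$ do not cross, and there are fewer than $2n$ of them. The lemma now follows from $\beta(u,v)=D(u-1,v-1)+D(u,v)$. ∎

The next lemma places no restriction on the levels of the removed edges.

**LEMMA 2.** *A 7-change whose added edges have level at most $\lambda$ increases the cost by at most $49\lambda$. One added edge $[v,v]$ may be exempted from the hypothesis, provided that the removed edges $[x,v]$ and $[v,y]$ have $x,y\ne v\pm1$.*

*Proof.* We first use the patching operation, familiar from Karp [6]. Let $\gamma$ be a cyclic permutation of $r$ slots, where $2\le r\le4$. Suppose that at most one of these slots has $\rho>\lambda$, that at most one pair of them is adjacent, and that the cycle cover of $\gamma$ has no loop. We claim that

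$$w(\gamma)\ge-(r-1)\lambda. \tag{2}$$

The slots cut $T^*$ into $r$ paths. At most one path is a single city, and it does not form a cycle by itself. Every other path contains an edge $[i,i]$ next to a slot with $\rho\le\lambda$, so that $s(i)\le\lambda$. Thus every cycle of the cover contains such an edge.

Some cycle contains at least $n/5$ edges of $T^*$. Join each other cycle to it by replacing $[i,i],[j,j]$ with $[i,j],[j,i]$, using distinct slots $j$ of the large cycle with $D(i,j)\le s(i)\le\lambda$. The resulting tour is within $3r-2\le10$ edges of $T^*$, so it costs at least $c(T^*)$. This proves (2).

Now consider the 7-change. Every slot $i$ of an added or removed edge, other than the exempt slot $v$, has $\rho(i)\le\lambda$. Choose a slot $z$ with $\rho(z)=s_0$ such that $[z,i]$ is light for all these $i$, and such that $z$ is neither equal nor adjacent to any slot involved. Put

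$$\hat w(i,j)=w(z,i)+w(i,j)+w(j,z).$$

This differs from the cost of $[i,j]$ by a function of $i$ plus a function of $j$, so it gives the same differences between tours.

By (2), a removed edge not at $v$ has $\hat w\ge-2\lambda$. A non-exempt added edge has

$$\hat w(i,j)=D(z,i)+D(i,j)+D(j,z)-\hat w(j,i)\le5\lambda.$$

Without an exempt edge, the increase is therefore at most $49\lambda$. With one, we also use

$$\hat w(x,v)+\hat w(v,y)-\hat w(v,v)=w(z,x)+w(x,v)+w(v,y)+w(y,z)\ge-3\lambda.$$

Here (2) is applied to a 4-cycle if $x\ne y$, and to two 2-cycles if $x=y$. The increase is then at most $(30+10+3)\lambda$. ∎

## 2. PASSING BETWEEN NEARBY TOURS

Kleer, Patel, and Stroh [7] connect the hamiltonian circuits of a dense graph by bounded exchanges. We need a directed statement of this kind that also controls levels.

Let $e$ be an edge of a tour, and let $Q$ be a set of $r\ge3$ other edges of the tour. Suppose that each tail of an edge in $Q\cup\{e\}$ forms non-light edges with at most $r/10$ heads of edges in $Q$, and likewise with heads and tails interchanged.

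Write $e=a\to b$. Any two edges $a'\to b'$ and $a''\to b''$ of $Q$, in their order after $e$, give a 3-change that adds $a\to b'$, $a'\to b''$, and $a''\to b$. At most $3r^2/10<\binom r2$ choices add a non-light edge. So we can replace $e$ and two edges of $Q$ by three light edges. We call this *repairing $e$ from $Q$*. The hypothesis always holds when $|Q|\ge n/3$.

**LEMMA 3.** *Let $U$ and $V$ be tours, and let $Q$ be a set of at least $n/2$ plain edges common to both. Let $e_1,\dots,e_d$ be the edges of $V\setminus U$, where $d\le n/1000$, with finite levels $\lambda_1\ge\dots\ge\lambda_d$. Put $\lambda_j=s_0$ for $j>d$. Then $U$ can be turned into $V$ by $101d$ 7-changes, some possibly empty, of which the $j$th adds only edges of level at most $\lambda_j$. No common edge outside $Q$ is ever removed.*

*Proof.* Extend the list $e_1,\dots,e_d$ by $N=100d$ distinct edges of $Q$, drawn in random order. We claim that the following holds with positive probability: for every $r$, each tail of the last $r$ edges forms non-light edges with at most $r/20$ of their heads, and conversely.

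For a given end of a listed edge, each other draw supplies a non-light partner with conditional probability at most $3\theta$. Each drawn edge is itself light. This deals with $r\le N$. For $r>N$, it suffices that each of the at most $3N$ ends has at most $N/25$ non-light partners among all the draws, because $d+N/25=N/20$. The total probability of failure is less than 1 by (1). Fix a list with the stated property.

We install the listed edges in order, never removing an installed edge or an unlisted edge of $V$. When $r$ listed edges remain, the edges being kept form $r$ paths. Let $x\to y$ be the next listed edge. If it is absent, move the path that starts at $y$ to the position just after $x$. This 3-change adds $x\to y$ and two other edges.

If $r<20$, both other edges are light. If $r\ge20$, repair them as necessary from the other $r-2$ edges that join the paths. This is possible because $r/20\le(r-2)/10$.

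Altogether the $j$th stage adds at most seven edges. Apart from the listed edge, they are light and their slots belong to the last $r$ listed edges. Their levels are therefore at most $\lambda_j$. ∎

## 3. A ROUND OF PAIRED MOVES

Put $\nu=n^{1/200}$ and $K=\lceil\nu^{42}\rceil$. Let $\tau$ and $\tau'$ be the largest levels satisfying

$$nP(\tau)\ge\nu^{62},\qquad nP(\tau')\ge\nu^{89}. \tag{3}$$

Then $s_0\le\tau'\le\tau<\infty$. An edge is *heavy* if its level exceeds $\tau$. A slot $i$ is *hot* if more than $n/\nu^{24}$ edges $[i,j]$ are heavy. There are at most $\nu^{86}$ hot slots, and every other slot has $\rho\le\tau$.

A *round* begins with $T^*$ cut into $m\ge n/(2\nu^4)$ paths, called *blocks*, and with a tour $V$ that visits the blocks in uniformly random cyclic order. Write $u^-$ and $u^+$ for the blocks before and after $u$ in $T^*$. Distances between blocks refer to their order in $T^*$. There are two kinds of round:

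- In *round 0*, the blocks are single cities, and we set $\delta=\nu^{-1}$.
- In a *later round*, every hot slot lies inside a block, and we set $\delta=\nu^{-8}$.

Let $q=\lfloor\delta^2m\rfloor$. Choose $q$ pairs $(u,v)$ of blocks, called *centers*, with all $2q$ choices independent and uniform. Each pair defines a *group* $u^-,u,u^+,v^-,v,v^+$; the four blocks other than the centers are its *sides*.

A group is *proper* if its six blocks are distinct and lie in no other group. It is *isolated* if, in addition, none of its blocks is adjacent in $V$ to a block of any group, itself included. The first $\lceil\delta q\rceil$ groups are *marked*.

The round produces a tour $V'$ as follows. For every proper group, delete its sides from $V$, put the merged block $u^-uu^+$ in the place of $v$, and put $v^-vv^+$ in the place of $u$. Given the centers, $V'$ is a uniformly random cyclic order of the new blocks.

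An edge of $V'$ *belongs* to a proper group if it is one of the four edges of $T^*$ used in the group's mergers, if it enters or leaves one of the group's merged blocks, or if it bridges the former position of one of the group's sides. Edges of $V'$ that belong to no group are edges of $V$.

An isolated group has four *moves*. They put $u^-$ just before $v$, $u^+$ just after $v$, $v^-$ just before $u$, and $v^+$ just after $u$. The moves of all isolated groups are 3-changes that remove disjoint sets of edges. They can be made in any order, and each has a fixed gain.

Once the four moves of a group have been made, exchanging $u$ and $v$ gives the arrangement required by $V'$. The gain of this exchange equals the increase in cost caused by exchanging the blocks $u$ and $v$ in $T^*$. It is nonnegative, and positive in the strict case.

A move is described by a tuple $(x;y,y';a,b)$: block $x$ is taken from between $y$ and $y'$ and put between $a$ and $b$. The tuple is *admissible* if its five blocks are pairwise at distance at least 5 and, in a later round, none of the six edges removed or added is heavy.

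We shall use the following variance bound. Let $Z$ count the isolated groups, or moves of isolated groups, that satisfy a condition depending only on the group's index, its blocks, and their neighbors in $V$. Then

$$\operatorname{Var}Z=O(\mathbb EZ). \tag{4}$$

To prove this, generate $V$ by placing the blocks at independent uniform points of a circle. The Efron–Stein inequality [3] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})_+^2$, where $Z^{(i)}$ results from resampling the $i$th point or center.

One resampling spoils $O(1)$ counted groups. A given counted group can be spoiled by resampling one of its two centers, or the point of one of its six blocks or twelve neighbors. Any other resampling spoils it only if a center falls within distance 1 of these blocks, or a point falls in one of the twelve gaps beside the group's blocks. Given $V$ and the centers, this has probability $O(1/m)$. Summing over the $m+2q$ variables proves (4).

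Consider the admissible moves of negative gain in unmarked isolated groups. *Discard* the $K$ with the largest losses, or all of them if there are fewer.

**LEMMA 4.** *With probability $1-O(\delta^{-3}/K)$, each of these moves that is not discarded can be matched to a distinct admissible move of an isolated group, so that every matched pair has nonnegative total gain.*

*Proof.* Fix a group index, one of the four kinds of move, and an admissible tuple. The centers have the required values with probability $m^{-2}$. The three required edges lie in $V$ with probability $1/((m-1)(m-2)(m-3))$. Given these events, the group is isolated with probability $1-O(\delta^2)$. Thus every admissible tuple occurs in this role with probability $(1+O(\delta^2))m^{-5}$.

For $t>0$, let $X_t$ count the admissible moves of isolated groups with gain at least $t$. Let $Y_t$ count those of unmarked isolated groups with loss at least $t$. Let $\mu(t)$ be $4qm^{-5}$ times the number of admissible tuples with gain at least $t$. Interchanging $(y,y')$ with $(a,b)$ preserves admissibility and negates the gain. Hence

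$$\mathbb EX_t=(1+O(\delta^2))\mu(t),\qquad \mathbb EY_t\le(1-\delta+O(\delta^2))\mu(t).$$

Only the finitely many possible gains $t$ matter. Divide those with $\mu(t)\ge K/4$ into classes by the value of $\lfloor\log_{1+\delta/10}\mu(t)\rfloor$. In each class apply (4) and Chebyshev's inequality to $Y_t$ at the least $t$ and to $X_t$ at the greatest. By monotonicity, $Y_t\le X_t$ throughout the class, except with probability $O(1/(\delta^2\mu))$. These probabilities sum to $O(\delta^{-3}/K)$.

One more application, at the least remaining $t$, gives $Y_t\le K$ for all remaining $t$, except with probability $O(1/K)$. Therefore $Y_t\le X_t+K$ for all $t>0$. Match the $(K+j)$th largest loss to the $j$th largest gain. ∎

A group *succeeds* if it is isolated and unmarked and its four moves are admissible and not discarded. Any other proper group *fails*.

Whenever we make a matched move, we make its partner at the same time. The moves of one or two successful groups can then be completed by at most 16 moves of nonnegative total gain. Following these by the exchange in one of the groups gives a 52-change that does not increase the cost and is improving in the strict case. We call this a *free step*.

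**LEMMA 5.** *For every $t$, the expected number of non-heavy edges of level at least $t$ that belong to failed groups is $O(K+\delta^3n^2P(t)/m)$.*

*Proof.* First consider proper groups that are not isolated. Given its own centers, a group is of this kind with probability $O(\delta^2)$. The edges used in the mergers therefore contribute $O(q\delta^2nP(t)/m)$, which is within the bound.

For the other edges, fix old blocks $X\ne Y$. Consider the event that the edge from the end of $X$ to the start of $Y$ joins two new blocks in $V'$ and belongs to a non-isolated group. At most $n^2P(t)$ pairs $X,Y$ give level at least $t$, so it suffices to bound the probability of this event by $O(\delta^4/m)$.

Let $\kappa$ be the number of $X,Y$ that lie in groups. The probability of $\kappa\ge1$ is $O(\delta^2)$. The probability that $\kappa=2$ while $X$ and $Y$ remain in different new blocks is $O(\delta^4)$, since this restricts two centers to $O(1)$ values each.

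Given the centers, let $\hat X$ and $\hat Y$ be the old blocks whose places are taken by the new blocks containing $X$ and $Y$. The edge occurs only if $V$ contains a path $\hat X,Z_1,\dots,Z_\ell,\hat Y$ in which the $Z_i$ are sides of proper groups. For each $\ell\ge0$, this has probability at most

$$(4q)^\ell(2/m)^{\ell+1}\le2(8\delta^2)^\ell/m.$$

The cases $\kappa+\ell\ge2$ thus contribute $O(\delta^4/m)$. If $\kappa+\ell=0$, the edge belongs to no group. If $\kappa+\ell=1$, it belongs to at most one group. That group is isolated unless $V$ has a further adjacency between one of its blocks and a block of some group, which has conditional probability $O(\delta^2)$. This gives the required bound.

Now consider isolated groups, to each of which twelve edges belong. Groups with a discarded move contribute $O(K)$.

Describe a group by 14 variables: its centers and the twelve neighbors of its blocks in $V$. Two of these are within distance 10 with probability $O(1/m)$, so such groups contribute $O(1)$. Every other value of the 14 variables has probability $O(m^{-14})$. For upper bounds we may therefore treat the variables as independent and uniform.

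Each edge $f$ belonging to the group then has level at least $t$ with probability $O(n^2P(t)/m^2)$. So the marked groups contribute $O(\delta qn^2P(t)/m^2)$, as required.

The only remaining cause of failure is a heavy edge $e$ in one of the moves of a later round. We count only non-heavy $f$, so $e\ne f$. The edge $e$ depends on two variables. The edge $f$ depends on one center, on the two neighbors of a side, or on a center and a neighbor of the other center. No edge of the four moves other than $f$ depends on the same pair of variables as $f$. Hence $e$ depends on a variable on which $f$ does not.

Fix all the other variables. Since slots between blocks are not hot, $e$ is heavy with probability at most $n/(\nu^{24}m)\le\delta$. These groups therefore satisfy the same bound as the marked ones. ∎

## 4. THE DESCENT

We first define a random sequence of tours to serve as a guide.

1. Let $V_0$ be the uniformly random starting tour. Apply round 0 to obtain $V_0'$.

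2. Take in turn each hot slot that lies between two blocks $X$ and $Y=X^+$. If the tour has a segment between $X$ and $Y$, move it into a uniformly chosen edge between blocks on the path from $Y$ to $X$. Merge $X$ and $Y$. Call the final tour $V_1$.

3. Apply $L=\lceil\nu^{16}\ln\nu\rceil$ later rounds, obtaining $V_2,\dots,V_{L+1}$.

Step 2 preserves uniformity. Indeed, if there are $m$ blocks, each output has $m-1-\ell$ preimages with a segment of $\ell\ge1$ blocks, and each of these leads to it with probability $1/(m-1-\ell)$. This also shows that the position of the segment is independent of the output, and that the segment touches the merged block with probability $O(\log n/n)$. Hence, for $t\le\tau$, each of the two new edges at the ends of the segment has level at least $t$ with probability $O(P(t))$.

A later round reduces $m$ by at most $4\delta^2m$, so $m\ge n/(2\nu^4)$ throughout. It absorbs any given slot between blocks with probability at least $3\delta^2$. A given slot therefore lies between blocks of $V_{L+1}$ with probability at most $\nu^{-3}$.

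The actual descent begins with free steps. Take the successful groups of round 0 two at a time. Complete the moves of both, but make the exchange only in the one with smaller $\beta$. The other group becomes a *battery*, of value $\beta(u,v)$. If one group is left over, complete it and make its exchange. To *discharge* a battery is to make its exchange.

The *skeleton* is the tour obtained from the actual tour by discharging all batteries. Each battery has four edges of $T^*$ in the skeleton, and we call these *protected*. A change of the skeleton that removes no protected edge is also a change of the actual tour, with the same size and gain. Under such changes each battery remains available as a 4-change that gains its value.

Let $U_0$ be the skeleton after the free steps of round 0.

**LEMMA 6.** *Outside an event of probability $O(1/\nu)$, the following holds. If $U_0$ has at least $0.8n$ plain edges, the edges $[v,v]$ of all hot slots can be installed by at most one 7-change each. Each change increases the cost by at most $49\tau'$. Every removed edge is unprotected, and either has a hot slot or has level at most $\tau'$.*

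*Proof.* Let $\Lambda$ be the undirected multigraph consisting of $T^*$, $V_0$, and a *link* between the centers of each group of round 0. Fix a hot slot $v$ and consider the ball of radius 30 about city $v$. Call the components formed by its $T^*$-edges *strands*, and call the strand through $v$ *central*. We claim that, except with probability $O(\nu^{89}/n)$:

(i) The ball is a tree.

(ii) The slots beside cities of non-central strands are not hot and have $\rho\le\tau'$.

(iii) Every edge between cities on two different non-central strands has level at most $\tau'$.

For bounded $j$, any $j$ specified links and edges of $V_0$ are present with probability $O(n^{-j})$. There are $O(n^j)$ possible paths, or unions of two paths, of bounded length from $v$ with $j$ such edges. Requiring a cycle reduces this count by a factor $O(1/n)$. Requiring a violation of (ii) or (iii) reduces it by a factor $O(\nu^{89}/n)$, by the definition of $\tau'$ and the bound on the number of hot slots. This proves the claim. Since $\nu^{86}\nu^{89}/n=\nu^{-25}$, we may assume (i)–(iii) for all hot slots.

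Call an edge of $U_0$ *inner* if it joins two cities of one isolated group, and *outer* otherwise. For a group with centers $u,u'$, an inner edge is an edge of $T^*$ or lies on a path of the form $u-1\to u'\to u+1$. At most two inner edges are consecutive in $U_0$.

Every edge of $U_0$ corresponds to a walk of length at most 3 in $\Lambda$. For an inner edge, this walk uses no edge of $V_0$. For an outer edge, it uses at least one, and only in the forward direction. By (i), a short walk in $U_0$ near a hot slot cannot return to its initial strand after using an outer edge.

In particular, suppose $v$ is hot and $[v,v]\notin U_0$. Then the edges $[x,v]$ and $[v,y]$ of $U_0$ join the central strand to non-central ones. The slots $x$ and $y$ are not hot, are not adjacent to $v$, and have $\rho\le\tau'$.

Call an edge *usable* if it is unprotected, has no hot slot, and has level at most $\tau'$. We install the hot edges $[v,v]$ one at a time, and all other edges we add will be usable. Let $C$ be the cycle formed by the absent edge $[v,v]$ and the current path from $v+1$ to $v$. It has fewer than $n$ cities. We claim that it contains a usable edge.

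Suppose not. Then $C$ consists of hot edges of $T^*$, separated by possibly empty stretches of $U_0$. Consider a stretch, within the ball of the hot slot that precedes it. If one of its first three edges is outer, the stretch leaves the central strand. By (ii) it then continues, and within three more edges it has another outer edge. That edge is usable by (ii) and (iii), a contradiction.

So each stretch consists of at most two inner edges. It ends at a hot slot, and hence on the central strand. It is therefore a path of $T^*$ or has the form $u-1\to u'\to u+1$. In either case it advances along $T^*$ by exactly its length. The length of $C$ is then a multiple of $n$, which is impossible.

Make the 3-change that removes $[x,v]$, $[v,y]$, and a usable edge of $C$, and that adds $[v,v]$. Repair the two other added edges as necessary from the unprotected plain edges without hot slots. The result is a 7-change whose other added edges are usable. It disturbs no edge at another hot slot, and Lemma 2 bounds its loss. ∎

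*Proof of Theorem 1.* We check that there is room for repairs, describe the remaining changes of the skeleton, and then pay for them.

*Room for repairs.* In each $V_r$, at most $3\theta n$ edges inside blocks are not plain. The number of non-plain edges between blocks has mean at most

$$\min\{m,\ 8\theta n^2/(m-1)\}\le3\sqrt\theta\,n.$$

Its variance is $O(n)$ by the Efron–Stein inequality. So, with probability $1-O(L/n)$, every $V_r$ has at least $0.9n$ plain edges. Then $U_0$, which is within $o(n)$ edges of $V_0$, has at least $0.8n$.

The sum of the squared block lengths in $V_1$ is $O(n+\nu^{172})=O(n)$. Merging three blocks at most triples their contribution, and a block lies in a group with probability at most $6\delta^2$. A later round therefore multiplies the expected sum by at most $1+12\delta^2$.

The sum never decreases, and its final expectation is $O(n\nu^{12})$. With probability $1-O(1/\nu)$ it never exceeds $n\nu^{13}$. By the Cauchy–Schwarz inequality, the groups of any later round then contain at most $(6n\nu^{-16}\cdot n\nu^{13})^{1/2}=o(n)$ cities.

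*The changes of the skeleton.* For $1\le r\le L$, define $S_r$ by repairing all heavy edges between blocks of $V_r$. Repair them from unprotected plain edges of $V_r$ that touch no city in a group of round $r$. Put $S_{L+1}=T^*$. The groups of round $r$, and the edges that their admissible moves remove, are intact in $S_r$. The free steps of the round can therefore be made there with unchanged gains.

Starting from $U_0$, install the hot edges by Lemma 6, and pass to $S_1$ by Lemma 3. Then, for $r=1,\dots,L$, complete all successful groups of round $r$ by free steps, one at a time, and pass to $S_{r+1}$ by Lemma 3. Always take $Q$ to consist of unprotected edges.

Call the changes supplied by Lemmas 3 and 6 *paid steps*, with *prices* $\lambda_j$ and $\tau'$ respectively. A step of price $\lambda$ loses at most $49\lambda$.

*The prices.* Form the following list of levels, which is determined by the guide alone. The last column bounds the expected number of entries that are at least $t$, for $t\le\tau$.

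| Entries | Expected number at least $t$ |
|---|---|
| The level of each non-heavy edge belonging to a failed group, in any round | $O(LK+\nu^{-3}nP(t))$ |
| The level of each non-heavy edge created at a segment's end in step 2 | $O(\nu^{86}P(t))$ |
| $\tau'$ for each hot slot | At most $\nu^{86}$, and 0 if $t>\tau'$ |
| $\max\{\rho(i),\rho(j)\}$ for each heavy $[i,j]$ between blocks of $V_r$, $1\le r\le L$ | $O(L\nu^{-20}nP(t))$ |
| $\rho(i)$ for each slot between blocks of $V_{L+1}$ | At most $\nu^{-3}nP(t)$ |

The first row follows by summing Lemma 5 over the rounds. For the fourth, at most $2nP(t)\cdot n/\nu^{24}$ edges qualify, and each lies in $V_r$ with probability $O(\nu^4/n)$. The other rows were established above. All entries lie between $s_0$ and $\tau$. By (3), the number $N_t$ of entries that are at least $t$ satisfies

$$\mathbb EN_t=O(\nu^{-3}nP(t))\qquad(t\le\tau). \tag{5}$$

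Consider an edge of $S_r$ that is missing from the skeleton when we begin to pass to $S_r$. There are four possibilities:

- It is one of the edges counted in the first, second, or fifth row.
- It was removed in Lemma 6. It then has no hot slot, since $S_r$ contains every hot $[v,v]$. So its level is at most $\tau'$.
- It was added by a repair defining $S_r$, so its level is at most the corresponding entry in the fourth row.
- It is a plain edge that was removed by a repair defining $S_{r-1}$.

For each missing edge, Lemma 3 uses one step priced at that edge's level and 100 steps of price $s_0$. Including the steps of Lemma 6, there are thus at most $CN_t$ paid steps of price at least $t$, for an absolute constant $C$. No price exceeds $\tau$.

If the list has $o(n)$ entries, then each passage involves $o(n)$ missing edges and the repairs use up $o(n)$ plain edges. All the repairs and applications of Lemma 3 are then legitimate.

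*The payment.* In round 0, a group whose centers are at distance at least 10 is isolated, with four admissible moves, with conditional probability $1-o(1)$. Fix $t\le\tau$. By Lemma 1, the expected number of unmarked groups of this kind with $\beta\ge t$ is $\Omega(\nu^{-2}nP(t))$, which is $\Omega(\nu^{60})$. Their number obeys (4). At most $K$ of them fail, and at least half of the others, rounded down, are matched in number by batteries of value at least $t$, since we kept the better group of each two.

Divide the levels $t\le\tau$ into $O(\log n)$ classes within which $P(t)$ varies by a factor of at most 2. Apply Chebyshev's inequality to the count of groups at the greatest level of each class, and Markov's inequality to (5) at the least. With probability $1-O(\log n/\nu)$, for every level $t\le\tau$ there are at least $50CN_t$ batteries of value at least $t$. Since there are at most $n/\nu^2$ batteries, the list indeed has $o(n)$ entries.

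Sort the paid steps by decreasing price and the batteries by decreasing value, and assign 50 batteries to each step in this order. A step of price $\lambda$ receives batteries of value at least $\lambda$. Make each paid step simultaneously with the discharge of its batteries. This changes at most $7+50\cdot4=207$ edges. Forty-nine batteries cover the loss, and in the strict case the fiftieth makes the change improving.

When the skeleton has reached $T^*$, discharge the remaining batteries one at a time. There are at most $n/4$ free steps, because each successful group reduces the number of blocks by four. There are at most $n/\nu^2$ other steps.

Lemma 4 fails in some round with probability $O(L\nu^{24}/K)=O(1/\nu)$. Altogether the construction fails with probability $O(\log n/\nu)$, which is less than $n^{-1/250}$ for large $n$. It must fail whenever the starting tour has no descent of the required kind, so this bounds the fraction of such tours. ∎

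## 5. INSTANCES WITH A SMALLER REGION OF ATTRACTION

The strict form of Theorem 1 is false for the smallest neighborhoods, and for no fixed $k$ is its exceptional fraction smaller than every power of $n$. The cycle counts in the first two parts below are standard in genome rearrangement [1, 2].

**THEOREM 2.** *For all large $n$ there are instances, each with a unique optimal tour, of the following kinds.*

*(a) The costs are symmetric, and improving 2-changes can reach the optimum from only a fraction $e^{-\Omega(n)}$ of the tours.*

*(b) The costs are non-symmetric, and improving 4-changes can reach the optimum from at most a fraction $1/2+o(1)$ of the tours.*

*(c) The costs are symmetric, and for a given fixed $k$, at least a fraction $n^{-O(k)}$ of the tours cannot reach the optimum by improving $k$-changes.*

*In (a) and (b), all non-optimal tours can be given arbitrarily large cost.*

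*Proof.* (a) Sheehan [13] constructed a graph with $n$ vertices, $\lfloor n^2/4\rfloor+1$ edges, and exactly one hamiltonian circuit. Give its edges cost 1, and give all other edges cost $M>1$. A random tour has on average fewer than $n/2$ edges of cost $M$. By the bounded differences inequality [3], it has at most $0.6n$ of them, except with probability $e^{-\Omega(n)}$. Such a tour admits at most $0.6n$ successive improvements.

It remains to count the tours within $d$ 2-changes of the optimum. Split each city into two ends, so that the optimum becomes a perfect matching of the $2n$ ends. A 2-change switches two edges of the current matching. This alters the number of cycles in its union with the original matching by at most one. After $d$ changes, there are at least $n-d$ cycles.

Specify such a matching by tracing its cycles. All but at most $d$ of its edges close a cycle and are then determined. So there are at most $2^n(2n)^d$ possibilities. For $d\le0.6n$, this is a fraction $n^{-\Omega(n)}$ of all tours.

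(b) On cities $1,\dots,n$, let $c(a,b)=0$ if $a<b$ or $b=1$, and let $c(a,b)=M$ otherwise. The cost of a tour is $M$ times the number of descents in the sequence of cities after city 1. This number has mean $(n-2)/2$ and is asymptotically normal with standard deviation $\Theta(\sqrt n)$. It bounds the number of successive improvements.

Let $\sigma$ be the permutation of slots associated with the tour, as in Section 1, and let $z$ be its number of cycles. All tours have the same parity, so a 4-change multiplies $\sigma$ by an even permutation of at most four points. This is a product of two transpositions. Reaching the optimum therefore takes at least $(n-z)/2$ changes.

The mean of $2^z$ over all permutations is $n+1$, and a fraction $1/n$ of the permutations give tours. Thus $z\le3\log_2n$ for all but a fraction $O(1/n)$ of the tours. With probability $1/2-o(1)$, there are too few descents.

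(c) Choose $j=O(k)$ with $j\ge3$ and $3j>k$. By Lemma 2 of [12], there is an instance with $8j$ cities and integer costs whose unique optimum differs from each next-best tour in exactly $3j$ edges. Let $xy$ be an edge shared by the optimum and some next-best tour.

Add $n-8j$ cities along a path of cost 0 from $x$ to $y$. Give cost $1/n$ to the other edges that join a new city to $x$, to $y$, or to another new city. Make all remaining edges at new cities prohibitively expensive. A tour that avoids these visits the old cities in one path from $x$ to $y$, and the optimum is still unique.

The chosen next-best path is contained in $(n-8j)!$ tours, which is a fraction at least $n^{-8j}$. Starting from one of them, no improving change can increase the cost of the old path, since the edges at new cities cost less than 1 in total. No $k$-change can decrease it. The path therefore remains next-best. ∎

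Consider the least $k$ for which improving $k$-changes can reach every unique optimum from almost all tours. We have shown that it exists, that it lies between 3 and 207 for symmetric costs, and that it lies between 5 and 207 in general. We have not tried to minimize the upper bound. Whether 3-changes suffice in the symmetric case remains open.
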